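# Robust model predictive control for symmetrically constrained linear systems within a polylogarithmic factor of min-max feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Model Predictive Control (MPC) offers a choice between min-max feedback formulations, whose size grows exponentially with the horizon, and tube-based formulations, which are tractable but conservative. We show that the price of tractability is at most polylogarithmic for stabilizable linear systems with measured state, additive disturbances, and $p$ symmetric linear constraints that bound the state and the input.

Let $N$ be a horizon over which the constrained nominal system contracts. We construct a predictive controller that solves $O(\log N)$ convex nominal problems per step and is given no information about the disturbance set. For every bounded disturbance set containing the origin, its worst-case constraint peak from rest is within a factor $O(\log N\log(Np))$ of that of the best causal controller designed for that set.

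By comparison, the policies underlying linear tubes and affine disturbance feedback can lose a factor $\sqrt{n/3}$ with $n$ states. Moreover, every controller that does not know the disturbance set loses $\Omega(\log^{3/2}p)$ on some systems on which ours loses $O(\log^2p)$. For nonlinear systems with a stabilizable linearization, the upper bound holds in the limit of small disturbances.

## 1 Introduction

Model Predictive Control handles constraints by planning the future inputs of a plant and revising the plan after each measurement. When the plant is perturbed, the plan must leave room for disturbances that have not yet occurred. Min-max feedback MPC does this exactly, by planning a response to every disturbance sequence [1], but its size is exponential in the horizon. Exact constructions based on controlled invariant sets [2] also come without a polynomial bound on their complexity.

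Tractable formulations restrict the planned response. Constraint tightening [3], rigid tubes [4] and affine disturbance feedback [5] make it linear in the disturbances. Parameterized tubes [6] add up nonlinear responses to the individual disturbances. The largest disturbance that a given tube formulation accepts can be certified [7], but it may be far below what the plant can tolerate. Nonlinear controllers can outperform all linear ones [8], and affine policies can lose a power of the dimension already in two-stage problems [9]. Logarithmic guarantees are known for two-stage covering problems with nonnegative data [10], [11]. That monotone structure is absent in control, where a later input can cancel the effect of an earlier one. Competitive control [12] addresses quadratic costs rather than pointwise constraints.

The starting point of this work is the robust contraction-based MPC of Polver, Limon, Previdi and Ferramosca [13], which builds on Alamir [14]. That controller uses only nominal predictions, and takes its horizon from the time that the nominal system needs to contract. Its authors point out a conflict. Contraction may require a long horizon, while the open-loop tubes that ensure robustness grow with the horizon and can empty the feasible set. For $x^+=2x+u+w$, for example, the tube after $N$ steps is $2^N-1$ times the disturbance set.

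We ask how much robustness must really be given up by a controller that makes only nominal predictions over a contraction horizon $N$. The main answers concern stabilizable linear systems with measured state, additive disturbances, and $p$ symmetric constraints that define a bounded set.

1. One controller, solving $O(\log N)$ convex nominal problems per step, is within a factor $O(\log N\log(Np))$ of the best causal controller. This holds simultaneously for all bounded disturbance sets containing the origin (Theorem 1). No tube, invariant set or scenario tree is used.
2. Policies that add up responses to individual disturbances can lose a factor $\sqrt{n/3}$ with $n$ states, even for a scalar disturbance (Theorem 3).
3. On some systems with $N\le p$, every controller that does not know the disturbance set loses a factor $\Omega(\log^{3/2}p)$, whatever its computing power (Theorem 4).

To our knowledge, no earlier controller with polynomial online effort has been proved to have a polylogarithmic loss on this class of systems. Theorem 2 gives two consequences for nonlinear systems, including the same factor for small disturbances around an equilibrium with stabilizable linearization.

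Several tools are borrowed. The exponential weights in our first optimization problem come from online load balancing [15]. The second problem combines Spencer's hyperbolic cosine potential [16] with a second-order inequality used in online learning [17]. Dyadic splitting and the Hilbert matrix are classical in the study of triangular truncation [18], and our lower bound also uses the halving adversary of [19]. The new steps are a consequence of robust feasibility that involves only nominal trajectories (Lemma 1), and a causal way to turn it back into a controller (Lemmas 2 and 3).

Section 2 introduces the contraction horizon and the control problem. Section 3 presents the controller and its guarantees. Section 4 studies two families of systems that give the lower bounds. The proofs are collected in Appendix A.

### Notation

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ denotes the Euclidean norm. The $i$-th entry of a vector $y$ is $y[i]$, and $(a,b)$ is a concatenation of vectors. The *peak* of a signal $z$ is $\sup_k\|z(k)\|$. Expectation is written $\mathbb E$.

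An *interval* is a nonempty set of consecutive integers. A *dyadic interval of level $l$* has the form $\{j2^l+1,\dots,(j+1)2^l\}$ with $j\ge0$.

## 2 Preliminaries

We first state the contraction property that fixes the horizon, and then define the benchmark for robustness.

### 2.1 Contractivity of stabilizable linear systems

Consider the nominal system
$$x(k+1)=Ax(k)+Bu(k),\qquad z(k)=Cx(k)+Du(k),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $z\in\mathbb R^p$, subject to the constraints $\|z(k)\|\le1$.

**Assumption 1 (Stabilizability and bounded constraints).** The pair $(A,B)$ is stabilizable, and the set $\mathcal Z:=\{(x,u):\|Cx+Du\|\le1\}$ is bounded.

In particular, $[C\ D]$ is injective and $p\ge n+m$. Fix any $K$ such that $A_K:=A+BK$ is Schur stable, and define
$$C_K:=C+DK,\qquad \xi:=\sum_{j\ge0}\|C_KA_K^j\|,\qquad \rho:=\max_{(x,u)\in\mathcal Z}\|x\|.$$
The gain $K$ will only be used to remove small leftover states.

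**Definition 1 (Contraction horizon).** An integer $N=2^h$, $h\ge1$, is a contraction horizon if the following holds for all $x$ and all $c\ge0$. If some trajectory of (1) from $x$ has peak at most $c$, then some trajectory of (1) from $x$ satisfies
$$\|z(k)\|\le2c\quad(0\le k<N),\qquad \xi\|x(N)\|\le2c.$$

This is a counterpart of the contractivity assumption in [13], with a bound along the whole trajectory.

**Proposition 1 (Existence of a contraction horizon).** Under Assumption 1, every power of two
$$N\ge\max\Big\{2,\ \rho\,\xi\sum_{j\ge0}\|A_K^j\|\Big\}$$
is a contraction horizon.

*Proof.* See Appendix A.1. ∎

### 2.2 Problem formulation

The system to be controlled is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad z(k)=Cx(k)+Du(k).\tag{2}$$
The state is measured, so $w(k-1)$ is known at time $k$. A *causal controller* is any rule that determines $u(k)$ from $x(0),\dots,x(k)$. It may be nonlinear, discontinuous and time-varying, and there is no limit on its memory or computation.

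For a bounded set $\mathcal W\subset\mathbb R^n$ with $0\in\mathcal W$, define
$$\gamma^*(\mathcal W):=\inf_{\text{causal controllers}}\ \ \sup_{w(0),w(1),\ldots\in\mathcal W}\ \ \sup_{k\ge0}\|z(k)\|,\qquad x(0)=0.\tag{3}$$
This is the value of the min-max feedback problem. By linearity, $\gamma^*(\delta\mathcal W)=\delta\gamma^*(\mathcal W)$ for $\delta>0$. Hence $1/\gamma^*(\mathcal W)$ is the supremum of the scalings of $\mathcal W$ under which the constraints can be satisfied at all. The feedback $u=Kx$ shows that $\gamma^*(\mathcal W)\le\xi\sup_{w\in\mathcal W}\|w\|$.

Our goal is a tractable controller, independent of $\mathcal W$, whose peak is close to $\gamma^*(\mathcal W)$ for every $\mathcal W$. All optimization problems below are assumed to be solved exactly.

## 3 The proposed robust MPC

We first reduce the control problem to a finite planning problem and extract the information contained in (3). We then formulate the controller with a scale parameter, remove that parameter, and discuss nonlinear systems.

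### 3.1 Robust design of the controller

Fix a contraction horizon $N=2^h$ and divide time into epochs of length $N$. The disturbances of epoch $e=0,1,\dots$ are assigned to their own copy of the system. In the local time $\tau=k-eN$, this copy is
$$\tilde x(\tau+1)=A\tilde x(\tau)+B\tilde u(\tau)+\tilde w(\tau),\qquad \tilde x(0)=0,\quad\tilde u(0)=0,$$
where $\tilde w(\tau)=w(eN+\tau)$ for $0\le\tau<N$, and $\tilde w(\tau)=0$ afterwards. The inputs at times $1,\dots,2N-1$ are planned, and $\tilde u=K\tilde x$ is used from time $2N$ on.

With $\tilde z=C\tilde x+D\tilde u$, collect the quantities to be kept small in
$$y:=\big(\tilde z(1),\dots,\tilde z(2N-1),\ \xi\tilde x(2N)\big)\in\mathbb R^M,\qquad M=(2N-1)p+n\le2Np.\tag{4}$$
For each *stage* $t\in\{1,\dots,N\}$, introduce:

- the vector $v_t$, which is the value of $y$ produced by $\tilde w(t-1)$ alone, with zero input;
- the subspace $\mathcal S_t$ of the values of $y$ produced by inputs at times $\tau\ge t$, with zero disturbance.

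Then $\mathcal S_1\supseteq\dots\supseteq\mathcal S_N$, and $v_t$ becomes known at time $t$. A *plan sequence* satisfies
$$y_0=0,\qquad y_t\in y_{t-1}+v_t+\mathcal S_t,\tag{5}$$
with $y_t$ depending only on $v_1,\dots,v_t$.

Each $y_t$ is a nominal prediction that accounts for the disturbances seen so far. It determines its input sequence, because $[C\ D]$ is injective. The update (5) does not change any time $\tau<t$. Therefore, applying at each time $\tau$ the input prescribed by $y_{\min\{\tau,N\}}$ produces exactly $y=y_N$.

**Remark 1.** Simply minimizing $\|y_t\|$ at each stage can be very poor for nested subspaces. In $\mathbb R^N$, let $v_t$ be the $t$-th unit vector. Let $\mathcal S_t$ consist of the vectors supported on $\{t,\dots,N\}$ with $\sum_{s\ge t}2^{t-s}y[s]=0$. Making no correction gives peak $1$. Minimizing the peak instead equalizes the entries $t,\dots,N$, and raises their common value by more than $1/2$ at every stage. The final peak exceeds $N/2$.

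For an interval $I\subseteq\{1,\dots,N\}$, define
$$v_I:=\sum_{t\in I}v_t,\qquad \mathcal A_I:=v_I+\mathcal S_{\min I}.$$
The set $\mathcal A_I$ contains the responses that would have been available if all the disturbances in $I$ had been known at the first stage of $I$.

**Definition 2 (Size of a disturbance sequence).** The sequence $(v_t)$ is *$\beta$-bounded* if, for every family $\mathcal I$ of disjoint intervals, there are $g_I^*\in\mathcal A_I$, $I\in\mathcal I$, such that
$$\sum_{I\in\mathcal I}g_I^*[i]^2\le\beta^2\qquad\text{for all }i\in\{1,\dots,M\}.\tag{6}$$

The next lemma is the only property of min-max feedback that the design needs.

**Lemma 1 (A nominal consequence of robust feasibility).** Let Assumption 1 hold, and let $\mathcal W$ be bounded with $0\in\mathcal W$. If the disturbances of an epoch belong to $\mathcal W$, then $(v_t)$ is $4\gamma$-bounded for every $\gamma>\gamma^*(\mathcal W)$.

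*Proof.* See Appendix A.2. ∎

### 3.2 Controller formulation

Fix a scale $\sigma>0$. The internal state of the controller consists of the vectors $q_l\in\mathbb R^M$ for $0\le l\le h$, and $r_l,\theta_l\in\mathbb R^M$ for $1\le l\le h$. All are initially zero.

At stage $t$, the controller processes the dyadic intervals $I$ that end at $t$, in order of increasing level $l$.

**Step 1.** Compute $g_I$ as the solution of the quadratic program
$$P_1(I):\qquad\min_g\ \sum_{i=1}^M(3/2)^{q_l[i]}\,g[i]^2\qquad\text{s.t.}\quad g\in\mathcal A_I,\quad\|g\|\le\sigma.$$
Then add $g_I[i]^2/\sigma^2$ to $q_l[i]$ for each $i$.

**Step 2.** If $l\ge1$, let $I'$ and $I''$ be the left and right halves of $I$, and set
$$d_I:=g_{I'}+g_{I''}-g_I.$$
Add $d_I[i]^2/\sigma^2$ to $\theta_l[i]$ for each $i$. Then replace $r_l$ by the solution of
$$P_2(I):\qquad\min_r\ \Psi(r,\theta_l):=\sum_{i=1}^Me^{-\theta_l[i]/36}\cosh\frac{r[i]}{6\sigma}\qquad\text{s.t.}\quad r\in r_l+d_I+\mathcal S_t.$$
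The objective is strictly convex and coercive, so this solution exists and is unique.

Let $\mathcal I_t$ be the set of maximal dyadic intervals contained in $\{1,\dots,t\}$. The new plan is
$$y_t:=\sum_{I\in\mathcal I_t}g_I+\sum_{l=1}^hr_l.\tag{7}$$
We say that stage $t$ *succeeds* if all its problems $P_1(I)$ are feasible and, after the updates,
$$\sum_{i=1}^M(3/2)^{q_l[i]}\le2M\qquad\text{for every }l.\tag{8}$$

The two steps have different roles. Step 1 finds a good response to the disturbances in $I$ in hindsight, with large weights on the constraints that have already been used heavily. This response cannot be implemented, since it may change past inputs.

The discrepancy $d_I$ must therefore be carried forward in $r_l$. It lies in $\mathcal S_{\min I}$, and Step 2 had already minimized $\Psi$ along this subspace before $I$ began. Hence $d_I$ has no first-order effect on $\Psi$, whatever the disturbances were. Only its square matters, and (6) controls the squares.

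**Lemma 2 (Admissibility and size of the plans).** If stages $1,\dots,t$ succeed, then the vectors (7) satisfy (5) up to stage $t$, and
$$\|y_t\|\le10\,h\ln(2M)\,\sigma.$$

*Proof.* See Appendix A.3. ∎

**Lemma 3 (Feasibility at all stages).** If $(v_t)$ is $\sigma$-bounded, then every stage succeeds.

*Proof.* See Appendix A.4. ∎

### 3.3 A formulation without the scale parameter

The scale can be found online. Let $\sigma_t:=\min\{\|g\|:g\in v_t+\mathcal S_t\}$, which is the value of a linear program. A *run* is an execution of Section 3.2 with a fresh internal state, in which the stages are renumbered so that its first stage is stage 1. Within each epoch the controller proceeds as follows.

1. While $\sigma_t=0$, keep $y_t=0$. At the first stage with $\sigma_t>0$, start a run with scale $\sigma_t$.
2. If stage $t$ does not succeed in a run with scale $\sigma$, discard the updates of that stage and freeze the previous plan of the run. Start a new run at stage $t$ with scale $\max\{2\sigma,\sigma_t\}$.
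3. Let $y_t$ be the sum of the frozen plans and the plan of the current run.

**Lemma 4 (Online choice of the scale).** This procedure gives a plan sequence for all $(v_t)$, and starts at most one run per stage. If $\bar\sigma$ is the largest scale used up to stage $t$, or zero if none has been used, then
$$\|y_t\|\le20\,h\ln(2M)\,\bar\sigma.$$
If $(v_t)$ is $\beta$-bounded, then $\bar\sigma\le2\beta$.

*Proof.* See Appendix A.5. ∎

To account for the initial state, choose any trajectory $(\bar x,\bar u)$ of (1) with $\bar x(0)=x(0)$, and let $\bar z$ be its output. Writing $\tilde u^e$ for the input of the copy assigned to epoch $e$, the control law is
$$u(k)=\bar u(k)+\sum_{e:\ eN\le k}\tilde u^e(k-eN).\tag{9}$$
All the copies with local time at least $2N$ use the gain $K$, so only the sum of their states has to be stored. We can now state the main result.

**Theorem 1 (Near-optimal robustness).** Let Assumption 1 hold, let $N$ be a contraction horizon, and set
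$$\kappa:=480\,\log_2N\,\ln(4Np).$$
For every bounded set $\mathcal W$ with $0\in\mathcal W$, and every disturbance sequence in $\mathcal W$, the closed loop (2), (9) satisfies
$$\|z(k)-\bar z(k)\|\le\kappa\,\gamma^*(\mathcal W)\qquad\text{for all }k\ge0.\tag{10}$$
The controller does not depend on $\mathcal W$. At each sampling instant it solves at most $2\log_2N+3$ convex programs, each with at most $2Nm$ variables and $4Np$ linear inequalities. Moreover:

1. The constraints hold at all times if $\sup_k\|\bar z(k)\|+\kappa\gamma^*(\mathcal W)\le1$. In particular, from $x(0)=0$ with $\bar u=0$, they hold for $\mathcal W$ whenever some causal controller can enforce them for $\kappa\mathcal W$.
2. With $\bar u=K\bar x$, the closed loop satisfies the input-to-state stability estimate
$$\|x(k)\|\le\|A_K^k\|\,\|x(0)\|+\rho\,\kappa\,\xi\max_{j<k}\|w(j)\|.$$

*Proof.* See Appendix A.6. ∎

**Remark 2.** The guarantee is relative. The controller does not compute $\gamma^*(\mathcal W)$, so certifying the constraints in advance still requires an upper bound on this number. It does produce a certificate in the other direction. By Lemmas 1 and 4, using a scale $\sigma$ proves that $\gamma^*(\mathcal W)\ge\sigma/8$ for every $\mathcal W$ that contains the origin and the observed disturbances.

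**Remark 3.** The set $\mathcal W$ need not be symmetric or convex. Asymmetric constraints $-a_i\le z[i]\le b_i$, with $a_i,b_i>0$, can be handled by dividing row $i$ by $\min\{a_i,b_i\}$. The loss in tolerable disturbance is then multiplied by at most $\max_i\max\{a_i/b_i,\,b_i/a_i\}$.

### 3.4 Application to nonlinear systems

Consider now
$$x(k+1)=f(x(k),u(k),d(k)),\qquad d(k)\in\mathcal D,\tag{11}$$
with the same output $z$. The controller (9) can be applied with a linear model $(A,B)$ by setting $w(k):=x(k+1)-Ax(k)-Bu(k)$. It uses no continuity constants of $f$.

**Theorem 2 (Nonlinear systems).** Let $(A,B,C,D)$ satisfy Assumption 1, and let $N$ and $\kappa$ be as in Theorem 1.

1. Let $\mathcal W$ be a bounded set that contains the origin and all the vectors $f(x,u,d)-Ax-Bu$ with $(x,u)\in\mathcal Z$ and $d\in\mathcal D$. If $\sup_k\|\bar z(k)\|+\kappa\gamma^*(\mathcal W)\le1$, then the closed loop (9), (11) satisfies the constraints at all times.
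2. Suppose that $f(0,0,0)=0$ and that $f$ is differentiable at the origin, with Jacobians $A$, $B$, $E$. Let $\mathcal D$ be bounded, with $0\in\mathcal D$ and $E\mathcal D\ne\{0\}$. For $x(0)=0$ and disturbances in $\delta\mathcal D$, let $\gamma_f(\delta)$ be the worst-case peak under (9) with $\bar u=0$. Let $\gamma_f^*(\delta)$ be the infimum of the worst-case peak over all causal controllers of (11). Then
$$\limsup_{\delta\to0^+}\frac{\gamma_f(\delta)}{\gamma_f^*(\delta)}\le\kappa.$$

*Proof.* See Appendix A.7. ∎

**Remark 4.** The restriction to small disturbances cannot be dropped for controllers that do not know $\mathcal D$. Take $x^+=(u\,d_1,\,(1-u)\,d_2)$ and $z=(x,\varepsilon u)$. For each of the sets $[-1,1]\times\{0\}$ and $\{0\}\times[-1,1]$, a constant input gives peak at most $\varepsilon$. Any fixed $u(0)$ allows a peak of at least $1/2$ for one of the two sets.

## 4 Case studies

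The two case studies are analytical. The first compares Theorem 1 with the usual tractable policies, and the second shows that logarithmic losses are unavoidable when $\mathcal W$ is unknown. Both use the following standard consequence of the fourth moment method [20].

**Lemma 5 (Euclidean norms from box constraints).** For every integer $L\ge2$ there are $\mu\le16L^4$ and $\Phi\in\{\pm1\}^{\mu\times L}$ such that $F:=\Phi^\top/\mu$ has the following properties:

1. $F\Phi$ is the identity, and $\|F\zeta\|_2\le\|\zeta\|$ for all $\zeta\in\mathbb R^\mu$.
2. Every $\chi\in\mathbb R^L$ equals $F\zeta$ for some $\zeta$ with $\|\zeta\|\le\sqrt3\,\|\chi\|_2$.

*Proof.* See Appendix A.8. ∎

### 4.1 Control of a perturbed shift register

Call a policy *separable* if
$$u(k)=\pi_k+\sum_{j<k}\pi_{kj}(w(j))$$
for some vectors $\pi_k$ and arbitrary functions $\pi_{kj}$. On a linear system, the open-loop predictions of [13] and the predicted policies of [3]–[6] have this form.

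Take $\Phi$ and $F$ from Lemma 5 with $L=n\ge2$. With $u\in\mathbb R^\mu$ and a scalar disturbance $|d|\le1$, consider
$$x^+=(d,x[1],\dots,x[n-1]),\qquad z=\big(\Phi x+u-\Phi Fu,\ u\big).\tag{12}$$

**Theorem 3 (Loss of separable policies).** System (12) satisfies Assumption 1, has $p\le32n^4$, and has a contraction horizon $N<2n$. Its min-max value is at most $\sqrt{3n}$. Every separable policy has $\|z(n)\|\ge n$ for some disturbance sequence, starting from $x(0)=0$.

*Proof.* See Appendix A.9. ∎

Thus an MPC that certifies the constraints up to time $n$ by a separable policy is infeasible at the origin once the disturbance bound exceeds $1/n$. The controller (9) tolerates a bound of order $1/(\sqrt n\log^2n)$. The mechanism is related to the two-stage gap for affine policies in [9].

### 4.2 Control of a pipeline with unknown disturbance directions

Let $\mathcal S_1\supseteq\dots\supseteq\mathcal S_L$ be subspaces of a space $\mathbb R^{M'}$, with orthogonal projectors $\Pi_t$. With blocks $x_t,u_t,w_t\in\mathbb R^{M'}$ and $\varepsilon>0$, consider
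$$x_1^+=w_1,\qquad x_{t+1}^+=x_t+\Pi_tu_t+w_{t+1}\quad(1\le t<L),\qquad z=(x_L+\Pi_Lu_L,\ \varepsilon x,\ \varepsilon u).\tag{13}$$
A vector travels through the pipeline, and the freedom to correct it shrinks along the way.

**Theorem 4 (Loss of controllers that do not know the disturbance set).** There are a constant $c>0$ and systems of the form (13), with arbitrarily large $p$, that have the following properties. They satisfy Assumption 1 and have a contraction horizon $N\le p$. For every causal controller there are a set $\mathcal W\neq\{0\}$, which is a linear image of a centered hypercube, and a disturbance sequence in $\mathcal W$ such that, from $x(0)=0$,
$$\sup_k\|z(k)\|\ge c\,(\ln p)^{3/2}\,\gamma^*(\mathcal W).$$

*Proof.* See Appendix A.10. ∎

On these systems Theorem 1 gives $\kappa=O(\log^2p)$. Among controllers that do not know $\mathcal W$, unlimited computation could therefore improve its guarantee by at most a factor $O(\sqrt{\log p})$.

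## 5 Conclusion

For stabilizable linear systems with measured state, additive disturbances and bounded symmetric constraints, a long contraction horizon costs only a polylogarithmic factor in robustness. A controller that uses nominal predictions and knows nothing about the disturbance set comes within $O(\log N\log(Np))$ of min-max feedback. Separable policies can lose a power of the dimension.

The result concerns growth rates. The constant $480$ has not been optimized, and we make no claim of an advantage on small systems. The online problems have size polynomial in $N$, which can be large for slow plants. We have not closed the gap between the exponents $3/2$ and $2$, and we do not know whether a tractable controller that is given $\mathcal W$ can achieve a constant factor.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $(x(k),u(k))$ be a nominal trajectory with peak at most $c$, so that $\|x(k)\|\le\rho c$. For $i=0,\dots,N-1$, form the trajectory that uses $u(k)$ for $k<i$ and the gain $K$ from time $i$ on. The average $(\hat x,\hat u)$ of these $N$ trajectories is a nominal trajectory with the same initial state.

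For $k<N$, its output satisfies
$$\|\hat z(k)\|\le c+\frac1N\sum_{i\le k}\|C_KA_K^{k-i}\|\,\rho c\le c+\frac{\rho\xi c}{N}\le2c,$$
where we used $\sum_j\|A_K^j\|\ge1$. Also,
$$\xi\|\hat x(N)\|\le\frac{\xi}{N}\sum_{i<N}\|A_K^{N-i}\|\,\rho c\le c.\qquad∎$$

### A.2 Proof of Lemma 1

Fix a causal controller with worst-case peak at most $\gamma$, and a family $\mathcal I$ of disjoint intervals. Let $s=(s_I)_{I\in\mathcal I}$ be independent uniform signs. Set $w^s(t-1)=\tilde w(t-1)$ if $t$ belongs to an interval $I$ with $s_I=1$, and set $w^s=0$ at all other times. This sequence lies in $\mathcal W$ because $0\in\mathcal W$.

Apply the controller to $w^s$ from the origin. From time $N$ on, the resulting trajectory is nominal and has peak at most $\gamma$. Replace its inputs at times $N,\dots,2N-1$ by those of Definition 1. The vector (4) of the modified trajectory then satisfies $\|y^s\|\le2\gamma$. By linearity,
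$$y^s=\sum_{I\in\mathcal I}\frac{1+s_I}{2}\,v_I+\sum_{\tau=0}^{2N-1}c_\tau^s,$$
where $c^s_\tau$ is the contribution of the input at time $\tau$.

Fix $I\in\mathcal I$. If $\tau<\min I$, that input has not been modified and depends only on $w^s(0),\dots,w^s(\tau-1)$. Hence $c_\tau^s$ is independent of $s_I$. If $\tau\ge\min I$, then $c_\tau^s\in\mathcal S_{\min I}$. It follows that
$$g_I^*:=2\,\mathbb E[s_Iy^s]=v_I+2\sum_{\tau\ge\min I}\mathbb E[s_Ic_\tau^s]\in\mathcal A_I.$$
The random variables $s_I$ are orthonormal, so Bessel's inequality gives, for every $i$,
$$\sum_{I\in\mathcal I}g_I^*[i]^2\le4\,\mathbb E\big[y^s[i]^2\big]\le16\gamma^2.\qquad∎$$

### A.3 Proof of Lemma 2

**Admissibility.** Let $I_0=\{t\}\subset I_1\subset\dots\subset I_j$ be the dyadic intervals that end at $t$. The right half of $I_l$ is $I_{l-1}$, and we call its left half $I_l'$. The set $\mathcal I_t$ is obtained from $\mathcal I_{t-1}$ by removing $I_1',\dots,I_j'$ and adding $I_j$.

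For $1\le l\le j$, the vector $r_l$ changes by $d_{I_l}$ plus an element of $\mathcal S_t$. The other $r_l$ do not change. Since $d_{I_l}=g_{I_l'}+g_{I_{l-1}}-g_{I_l}$, the sum telescopes:
$$y_t-y_{t-1}\in g_{I_j}-\sum_{l=1}^jg_{I_l'}+\sum_{l=1}^jd_{I_l}+\mathcal S_t=g_{I_0}+\mathcal S_t=v_t+\mathcal S_t.$$
This is (5).

**The function $\Psi$ does not increase.** Fix a level $l\ge1$ and an interval $I$ of that level. Since $v_{I'}+v_{I''}=v_I$ and the subspaces are nested,
$$d_I\in\mathcal S_{\min I},\qquad\|d_I\|\le3\sigma.$$
Let $(r,\theta)$ be the value of $(r_l,\theta_l)$ just before $I$ is processed. If $I$ is the first interval of its level, then $r=0$ and $\nabla_r\Psi(r,\theta)=0$. Otherwise $r$ was computed at stage $\min I-1$, and it minimizes $\Psi(\cdot,\theta)$ along $\mathcal S_{\min I-1}\supseteq\mathcal S_{\min I}$. In both cases,
$$\nabla_r\Psi(r,\theta)^\top d_I=0.\tag{14}$$

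For $|b|\le1/2$ we have $e^{b-b^2}\le1+b$. Indeed, $\ln(1+b)-b+b^2$ has derivative $b(1+2b)/(1+b)$, so its minimum on this range is its value $0$ at $b=0$. Applying the inequality to $b$ and $-b$ gives, for every real $a$,
$$e^{-b^2}\cosh(a+b)\le\cosh a+b\sinh a.$$
Take $a=r[i]/(6\sigma)$ and $b=d_I[i]/(6\sigma)$, multiply by $e^{-\theta[i]/36}$, and sum over $i$. With $\theta^+$ denoting the updated value of $\theta_l$, equation (14) yields
$$\Psi(r+d_I,\theta^+)\le\Psi(r,\theta)+\nabla_r\Psi(r,\theta)^\top d_I=\Psi(r,\theta).$$
The point $r+d_I$ is feasible for $P_2(I)$. Hence $\Psi(r_l,\theta_l)\le\Psi(0,0)=M$ after every stage.

**Size of the plan.** Write $\lambda:=\ln(2M)\ge1$. By (8), $q_l[i]\le\lambda/\ln(3/2)\le\tfrac52\lambda$. Summing the inequality $d_I[i]^2\le3(g_{I'}[i]^2+g_{I''}[i]^2+g_I[i]^2)$ over the processed intervals of level $l$ gives
$$\theta_l[i]\le3\big(q_{l-1}[i]+q_l[i]\big)\le15\lambda.$$
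From $\Psi(r_l,\theta_l)\le M$ and $\cosh a\ge e^{|a|}/2$, we obtain
$$|r_l[i]|\le6\sigma\Big(\lambda+\frac{\theta_l[i]}{36}\Big)\le\frac{17}{2}\lambda\sigma.$$
The set $\mathcal I_t$ has at most $h$ elements, and $\|g_I\|\le\sigma$ for each of them. Thus $\|y_t\|\le h\sigma+\tfrac{17}{2}h\lambda\sigma\le10h\lambda\sigma$. ∎

### A.4 Proof of Lemma 3

Fix a stage $t$ and a level $l$. Let $\mathcal I$ consist of the dyadic intervals of level $l$ contained in $\{1,\dots,t\}$, and take $g_I^*$ from (6) with $\beta=\sigma$. Then $\|g_I^*\|\le\sigma$, so $g_I^*$ is feasible for $P_1(I)$.

Set $V(q):=\sum_i(3/2)^{q[i]}$. Let $q^I$ be the value of $q_l$ before $I$ is processed, and let $q$ be its value after stage $t$. Then $q^I\le q$ entrywise. By convexity, $(3/2)^a\le1+a/2$ on $[0,1]$. Hence processing $I$ increases $V(q_l)$ by at most
$$\frac1{2\sigma^2}\sum_i(3/2)^{q^I[i]}g_I[i]^2\le\frac1{2\sigma^2}\sum_i(3/2)^{q^I[i]}g_I^*[i]^2\le\frac1{2\sigma^2}\sum_i(3/2)^{q[i]}g_I^*[i]^2,$$
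where the first inequality is the optimality of $g_I$. Summing over $I\in\mathcal I$ and using (6) gives $V(q)-M\le V(q)/2$. This is (8). ∎

### A.5 Proof of Lemma 4

If $\sigma_t=0$, then $v_t\in\mathcal S_t$, so keeping the zero plan satisfies (5).

The first stage of a run always succeeds. Its only problem $P_1$ is feasible because the scale is at least $\sigma_t$, and the left side of (8) is at most $3M/2$. Hence at most one run starts at each stage. By Lemma 2, the plan of the current run changes by an element of $v_t+\mathcal S_t$. The frozen plans do not change, so the sum satisfies (5).

The scales of successive runs at least double, so their sum is at most $2\bar\sigma$. Applying Lemma 2 to each run gives the bound on $\|y_t\|$.

Now let $(v_t)$ be $\beta$-bounded. Then $\sigma_t\le\beta$ for every $t$, and the part of the sequence seen by any run is $\beta$-bounded. By Lemma 3, a run can fail only if its scale is below $\beta$. Therefore every scale used is at most $2\beta$. ∎

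### A.6 Proof of Theorem 1

**Peak bound.** Apply Lemmas 1 and 4, and let $\gamma$ decrease to $\gamma^*(\mathcal W)$. The final plan of every epoch satisfies
$$\|y_N\|\le Y:=160\,h\ln(2M)\,\gamma^*(\mathcal W).$$
By linearity, $z(k)-\bar z(k)$ is the sum of the outputs of the copies. At time $k$, at most two copies have local time in $\{1,\dots,2N-1\}$, and each contributes at most $Y$. A copy with local time $0$ contributes nothing.

A copy with local time $2N+j$, $j\ge0$, contributes at most $\|C_KA_K^j\|\,Y/\xi$. Different copies have different $j$, so these contributions add up to at most $Y$. Thus $\|z(k)-\bar z(k)\|\le3Y$. Since $2M\le4Np$, this proves (10).

**Online effort.** At each instant, at most one copy has local time in $\{1,\dots,N\}$. It solves at most $h+1$ problems $P_1$ and $h$ problems $P_2$. Starting a run adds one linear program and one problem $P_1$. Each problem can be parameterized by at most $(2N-1)m$ input values, plus one scalar for the linear program, and has at most $2M$ inequalities.

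**Consequences.** Item 1 follows from (10) and $\gamma^*(\kappa\mathcal W)=\kappa\gamma^*(\mathcal W)$. For item 2, note that $z(k)$ is unaffected by the disturbances from time $k$ on. We may therefore apply (10) to the ball $\mathcal W$ of radius $\delta=\max_{j<k}\|w(j)\|$. The estimate follows from $\gamma^*(\mathcal W)\le\xi\delta$ and $\|x(k)-\bar x(k)\|\le\rho\|z(k)-\bar z(k)\|$. ∎

### A.7 Proof of Theorem 2

**Item 1.** Suppose that the constraints hold before time $k$. Then $w(j)\in\mathcal W$ for $j<k$. Since $z(k)$ does not depend on later disturbances, (10) gives $\|z(k)\|\le1$. The claim follows by induction.

**Item 2, upper bound.** Let $\gamma_0:=\gamma^*(E\mathcal D)$. For any nonzero $w\in E\mathcal D$, the first disturbances $0$ and $w$ produce states that differ by $w$. Hence $\gamma_0\ge\|w\|/(2\rho)>0$.

Fix $\varepsilon\in(0,\gamma_0/\xi)$ and let $\mathcal B$ be the unit ball. Split each element of $E\mathcal D+\varepsilon\mathcal B$ into its two parts by a fixed rule. Treating the first part with a nearly optimal controller and the second with the gain $K$ shows that
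$$\gamma^*(E\mathcal D+\varepsilon\mathcal B)\le\gamma_0+\xi\varepsilon.$$
Set $R:=\kappa(\gamma_0+\xi\varepsilon)$. By differentiability, for all small $\delta$,
$$\|f(x,u,d)-Ax-Bu-Ed\|\le\varepsilon\delta\qquad\text{if }\|Cx+Du\|\le R\delta\text{ and }d\in\delta\mathcal D.\tag{15}$$
The induction of item 1, with $\mathcal W=\delta(E\mathcal D+\varepsilon\mathcal B)$ and the bound $R\delta$ in place of $1$, gives $\gamma_f(\delta)\le R\delta$.

**Item 2, lower bound.** Take any controller of (11) with worst-case peak $c\le R\delta$. We build a controller of (2) for the set $\delta E\mathcal D$. For each observed $w$, choose $d\in\delta\mathcal D$ with $Ed=w$ by a fixed rule. Simulate the nonlinear closed loop $(x',u')$ under these disturbances, and apply $u=u'+K(x-x')$.

By (15), the difference $x-x'$ evolves under $A_K$ with an additive term of norm at most $\varepsilon\delta$. Hence $\delta\gamma_0\le c+\xi\varepsilon\delta$. Since $\gamma_f(\delta)\le R\delta$, the infimum defining $\gamma_f^*(\delta)$ may be restricted to such controllers. Thus, for all small $\delta$,
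$$\frac{\gamma_f(\delta)}{\gamma_f^*(\delta)}\le\kappa\,\frac{\gamma_0+\xi\varepsilon}{\gamma_0-\xi\varepsilon}.$$
Let $\delta\to0$ and then $\varepsilon\to0$. ∎

### A.8 Proof of Lemma 5

Take a field with $2^b$ elements, where $L\le2^b<2L$. Fix $L$ distinct points of it, and a map from the field to $\{\pm1\}$ that takes both values equally often. For each of the $\mu=2^{4b}$ polynomials of degree at most three, form a row of $\Phi$ by evaluating the polynomial at the $L$ points and applying this map.

By polynomial interpolation, any four or fewer entries of a uniformly random row $\varphi$ are independent uniform signs. Hence $F\Phi$ is the identity, and Bessel's inequality gives $\|F\zeta\|_2\le\|\zeta\|$.

For a Euclidean unit vector $\chi$, the variable $X=\varphi^\top\chi$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ gives
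$$\max_{\|\zeta\|\le1}\chi^\top F\zeta=\mathbb E|X|\ge1/\sqrt3.$$
The compact convex set $\{F\zeta:\|\zeta\|\le1\}$ therefore contains the Euclidean ball of radius $1/\sqrt3$. This is item 2. ∎

### A.9 Proof of Theorem 3

Let $\zeta:=\Phi x+u-\Phi Fu$ be the first block of $z$. Then $F\zeta=x$, so $\mathcal Z$ is bounded, and $p=2\mu\le32n^4$. The nominal state vanishes after $n$ steps for all inputs. Hence Assumption 1 holds, and the smallest power of two $N\ge n$ is a contraction horizon.

Starting from the origin, $\|x(k)\|_2\le\sqrt n$ at all times. By Lemma 5, we can choose $u$ with $Fu=x$ and $\|u\|\le\sqrt{3n}$. Then $z=(u,u)$, which proves the upper bound.

Now fix a separable policy and restrict the disturbances to $\pm1$. The state $x(n)$ lists the first $n$ disturbances, so it ranges over $\{\pm1\}^n$. Every function of a single sign is affine, so $\zeta(n)=\zeta_0+Gx(n)$ for some $\zeta_0$ and $G$. Since $F\zeta(n)=x(n)$ for all sign vectors, $FG$ is the identity. Taking the trace gives
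$$\frac1\mu\sum_{i=1}^\mu\sum_{j=1}^n\Phi_{ij}G_{ij}=n.$$
Some row $i$ therefore has $\sum_j|G_{ij}|\ge n$. Choosing $x(n)$ to be the sign pattern of this row, or its negative, gives $|\zeta(n)[i]|\ge n$. ∎

### A.10 Proof of Theorem 4

**Properties of the pipeline.** The state matrix of (13) is nilpotent and $\mathcal Z$ is bounded, so Assumption 1 holds. Also $p=(2L+1)M'$.

Group the variables $x_t(k),u_t(k)$ according to the value of $k-t$. The groups evolve independently, and each entry of $z(k)$ involves only one group. In any nominal trajectory, set to zero the inputs of the groups with $k-t\ge0$. These groups then vanish, so the peak does not increase and the state is zero from time $L$ on. The smallest power of two $N\ge L$ is therefore a contraction horizon, and $N<2L\le p$.

**Choice of the subspaces.** Let $J\ge2$, $T=2^J$ and $L=JT$. Index the stages by pairs $(j,t)\in\{1,\dots,J\}\times\{1,\dots,T\}$ in lexicographic order.

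Consider arrays $\chi=(\chi_a)_{a\in\{\pm1\}^J}$ with blocks $\chi_a\in\mathbb R^{J\times T}\cong\mathbb R^L$. Let $\Phi$ and $F$ from Lemma 5 act block by block between these arrays and $\mathbb R^{M'}$, where $M'=2^J\mu$. Then $p\ge2^J$ and $\ln p=O(J)$.

For a sign string $\nu$ of length $|\nu|=j-1$ and for $s\in\{1,\dots,T\}$, define two arrays:

- $e_{\nu,s}$ has entry $(j,s)$ equal to $1$ in each block $a$ that begins with $\nu$;
- $e'_{\nu,s}$ has entry $(j,s)$ equal to $a_j$ in each block $a$ that begins with $\nu$.

All their other entries are zero. Let $\mathcal S_{(j,t)}$ consist of the vectors $y$ for which $Fy$ lies in the span of
$$e_{\nu,s}\ \ (|\nu|=j-1,\ s\ge t),\qquad e_{\nu,s}\ \ (|\nu|\ge j),\qquad e'_{\nu,s}\ \ (|\nu|\ge j-1).\tag{16}$$
These subspaces are nested, and each contains $\ker F$.

**Choice of the disturbance sets.** Let $\alpha\in\{\pm1\}^J$ and $b\in\{\pm1\}^{J\times T}$, and put $\nu_j:=(\alpha_1,\dots,\alpha_{j-1})$. Define
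$$v_{(j,t)}:=\Phi\sum_{s<t}\frac{b_{js}}{t-s}\,e_{\nu_j,s},\qquad \mathcal W_{\alpha,b}:=\prod_{(j,t)}\{\eta\,v_{(j,t)}:|\eta|\le1\}.$$

**A controller that knows $\alpha$ and $b$.** Treat each group separately. Suppose that the group receives $\eta_{jt}v_{(j,t)}$ at stage $(j,t)$. We take $\eta_{j1}=0$, since $v_{(j,1)}=0$. By (16), the input at that stage can turn this increment into
$$\eta_{jt}\,\Phi\sum_{s\ne t}\frac{b_{js}}{t-s}\,\big(e_{\nu_j,s}-\alpha_je'_{\nu_j,s}\big).$$
The array in parentheses has entry $(j,s)$ equal to $2$ in the blocks $a$ that first differ from $\alpha$ at position $j$, and it vanishes elsewhere. Each block is therefore affected by at most one value of $j$.

Hilbert's inequality [21] states that the matrix with entries $1/(t-s)$ for $s\ne t$ and zero diagonal has Euclidean operator norm at most $\pi$. Hence the accumulated vector $y$ satisfies $\|(Fy)_a\|_2\le2\pi\sqrt T$ for every $a$. By Lemma 5, adding an element of $\ker F$ at the last stage achieves $\|y\|\le2\pi\sqrt{3T}$.

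The states and inputs used are bounded, uniformly over the finitely many pairs $(\alpha,b)$ and independently of $\varepsilon$. For sufficiently small $\varepsilon$, we thus have
$$\gamma^*(\mathcal W_{\alpha,b})\le2\pi\sqrt{3T}\qquad\text{for all }\alpha,b.\tag{17}$$

**An arbitrary fixed controller.** Draw $\alpha$ and $b$ uniformly and independently. For $i=1,\dots,L$, let $w_i(i-1)$ be the vector $v$ of the $i$-th stage, and let all other disturbances be zero. The first block of $z(L)$ is
$$y=\sum_{(j,t)}\big(v_{(j,t)}+c_{(j,t)}\big),\qquad c_{(j,t)}\in\mathcal S_{(j,t)}.$$
By causality, $c_{(j,t)}$ depends only on $\alpha_1,\dots,\alpha_{j-1}$ and on the signs $b_{j's}$ with $(j',s)$ preceding $(j,t)$.

Define the random linear functional
$$\Lambda(y):=\sum_{j,s}b_{js}\,(Fy)_\alpha[j,s].$$
By Lemma 5, $|\Lambda(y)|\le\sqrt{JT}\,\|y\|$.

Condition on the variables on which $c_{(j,t)}$ may depend. Each array $e_{\nu,s}$ in (16) contributes $b_{|\nu|+1,s}$ times the indicator that $\alpha$ begins with $\nu$. This has conditional mean zero, because that sign $b_{|\nu|+1,s}$ is not among the conditioning variables. Each array $e'_{\nu,s}$ in (16) contributes the same product multiplied by $\alpha_{|\nu|+1}$. This also has conditional mean zero, because $|\nu|+1\ge j$.

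Hence $\mathbb E\Lambda(c_{(j,t)})=0$, and
$$\mathbb E\Lambda(y)=J\sum_{1\le s<t\le T}\frac1{t-s}=JT\Big(\sum_{i=1}^T\frac1i-1\Big)\ge JT(\ln T-1).$$
Some pair $(\alpha,b)$ therefore has $\|z(L)\|\ge\sqrt{JT}\,(\ln T-1)$. By (17),
$$\|z(L)\|\ge\frac{\sqrt J\,(J\ln2-1)}{2\sqrt3\,\pi}\ \gamma^*(\mathcal W_{\alpha,b}).$$
Since $\ln p=O(J)$, the theorem follows. ∎

## Appendix B: Algorithms

### B.1 Implementation of the controller

Offline, choose a stabilizing gain $K$, compute $\xi$, and choose a contraction horizon $N$, for example by Proposition 1. At time $0$, choose the nominal trajectory $(\bar x,\bar u)$ and apply $\bar u(0)$. At each time $k\ge1$:

1. Write $k=eN+t$ with $1\le t\le N$. If $t=1$, open the copy for epoch $e$ with the zero plan.
2. Compute $w(k-1)=x(k)-Ax(k-1)-Bu(k-1)$ and its free response $v_t$.
3. Update the plan of epoch $e$ by Steps 1 and 2 of Section 3.2, starting a new run when Section 3.3 requires it.
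4. If a copy has reached local time $2N$, add its state to a single stored state that is controlled by $K$, and delete the copy.
5. Apply the input (9), and advance the copies and the stored state by one step.
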